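\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=27mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\re}{{\rm e}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\bsk}{{\boldsymbol k}}
\newcommand{\bsX}{{\boldsymbol X}}
\newcommand{\bsT}{{\boldsymbol T}}
\newcommand{\bszero}{{\boldsymbol 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nav}{{{\rm n\text{-}av}}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks

\title{Generalized Discrepancy of Random Points\\ with Signed Weights}
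\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many weighted points are needed to reduce the initial
$L_p$-discrepancy in dimension $d$ by a fixed factor. Novak and Pillichshammer
derived upper bounds with the exponential base $(p+2)/(p+1)$, asymptotically in
the number of points, from random points with positive weights. They asked
whether negative weights can do better.

We show that they can, for every $p\in[1,\infty)$: random points with suitable
signed weights beat \emph{all} rules with non-negative weights by a factor
exponential in $d$. Our error bounds are non-asymptotic. For $1\le p\le2$ the new
base is strictly smaller than $(p+2)/(p+1)$; for $p=1$ it is smaller than $\re/2$.

In two cases we prove lower bounds for arbitrary points and real weights that
nearly match. For $p=2$ the optimal base lies between
$\frac34\sqrt{\re}=1.2365\ldots$ and $1.26$. For $p\to\infty$ it is
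$1+(1+o(1))(\log\log p)/p$. In particular, for large $p$ no rule attains the
base $(p+2)/(p+1)$ at a fixed error level.
\end{abstract}

\section{Introduction}

The generalized $L_p$-discrepancy of a weighted point set in $[0,1]^d$ is the
worst-case error of the associated quadrature formula on an anchored Sobolev
space of mixed smoothness one. Let $N_p(\eps,d)$ be the least number of points
for which it can be made at most $\eps$ times its initial value, and let
$N_p^+(\eps,d)$ be the corresponding number for non-negative weights. For finite
$p$ we are interested in the base of the exponential growth of these numbers
in~$d$.

Novak and Pillichshammer \cite{NP} obtained upper bounds by importance sampling.
They draw $N$ points from a product density $\varrho_d$, use the weights
$1/(N\varrho_d(\bst_k))$, and optimize the density. Their main theorem bounds the
normalized average discrepancy, as $N\to\infty$, by
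\begin{equation}\label{eq:NP}
C_p\Bigl(\frac{p+2}{p+1}\Bigr)^{d/2}N^{-1/2}.
\end{equation}
This improves the results of \cite{HW,St} for uniform sampling. For $p=2$ the
bound holds for all $N$, the density occurs already in \cite{PWZ}, and one gets
$N_2^+(\eps,d)\le\lceil(4/3)^d\eps^{-2}\rceil$.

The known lower bounds are much smaller, and most of them need non-negative
weights. For such weights the base is at least $9/8$ if $p=2$, see \cite{NW10}.
It exceeds one for all $p\in(1,\infty)$ by \cite{NP25}, and Dick and Sengelen
Sevim \cite{DS} showed that it is at least $1/2+1/\sqrt3=1.077\ldots$ for $p=1$.
For real weights, decomposable kernels give exponential lower bounds with smaller
bases for $p=2$ \cite{NW01}, and a related method covers $p=2\ell/(2\ell-1)$
\cite{NP23}. A survey is \cite{NP26}. The open problems of \cite{NP} ask, among
other things, whether negative weights lead to better upper bounds and whether
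the gap between upper and lower bounds can be closed.

\medskip

We keep i.i.d.\ points from a product density, but multiply the weights by a
function $w(\bst_k)$ that may change sign. This introduces a bias. The
discrepancy sees only the primitive of $w$, so the bias can be small even when
$w$ is far from~$1$. We use this freedom to reduce the sampling error.

Our first goal is to show that this always helps. Non-negative rules need at
least $\beta_p^{d-o(d)}$ points, with an explicit constant $\beta_p$ that comes
from information theory. Our main result, Theorem~\ref{thm:main}, gives for
\emph{every} $p\in[1,\infty)$ a number $b_p<\beta_p$ and signed random rules with
normalized error at most
\[
C_p\,\bigl(b_p^d/N\bigr)^{\gamma_p}\qquad\text{for all $N$ and $d$,}
\]
where $\gamma_p>0$. Thus $N_p^+(\eps,d)/N_p(\eps,d)$ grows exponentially in $d$.
For $1\le p\le 2$ we have $b_p<\beta_p\le(p+2)/(p+1)$.

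Our second goal is to compare such rules with the best deterministic rules with
real weights. For $p=2$ we determine the optimal base up to two percent
(Theorem~\ref{thm:p2}). For $p\to\infty$ we determine its logarithm
asymptotically (Theorem~\ref{thm:large}). The table collects the bases; its last
column omits factors $1+o(1)$ in the second summand.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $p=1$ & $p=2$ & $p\to\infty$\\ \hline
base in \eqref{eq:NP} & $1.5$ & $1.3333\ldots$ & $1+1/p$\\
non-negative weights, lower bound & $\re/2$ & $1.3035\ldots$ & $1+(\log p)/p$\\
real weights, upper bound & $<\re/2$ & $1.26$ & $1+(\log\log p)/p$\\
real weights, lower bound & --- & $1.2365\ldots$ & $1+(\log\log p)/p$
\end{tabular}
\end{center}

We do not find the exact base for any single $p$, and for general $p$ we do not
quantify $\beta_p-b_p$. Our exponent $\gamma_p$ is smaller than $1/2$; for $p=2$
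this is unavoidable (Remark~\ref{rem:half}). For large $p$ our base exceeds the
one in \eqref{eq:NP}; by Theorem~\ref{thm:large} this is unavoidable as well.

\medskip

Section~\ref{sec:back} fixes the notation and estimates the sampling error.
Section~\ref{sec:p2} treats $p=2$ by Hilbert space methods, and
Section~\ref{sec:gen} treats general $p$. We end with comments on stability and
some questions.

\section{Background}\label{sec:back}

\paragraph{Generalized discrepancy and integration.}
Let $p\in[1,\infty)$ and $1/p+1/q=1$. For functions on $[0,1]^d$ put
\[
\|g\|:=\Bigl((p+1)^d\int_{[0,1]^d}|g(\bsx)|^p\rd\bsx\Bigr)^{1/p},\qquad
(Gw)(\bsx):=\int_{[\bszero,\bsx)}w(\bst)\rd\bst .
\]
The volume function $h(\bsx):=(G1)(\bsx)=x_1\cdots x_d$ has $\|h\|=1$. Points
$\bst_1,\ldots,\bst_N\in[0,1)^d$ and weights $a_1,\ldots,a_N\in\R$ define the
counting function
\begin{equation}\label{eq:g}
g(\bsx)=\sum_{k=1}^Na_k\one_{[\bszero,\bsx)}(\bst_k).
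\end{equation}
Then $\|g-h\|$ is the generalized $L_p$-discrepancy divided by the initial
discrepancy $(p+1)^{-d/p}$. It is also the normalized worst-case error of
$f\mapsto\sum_ka_kf(\bst_k)$ for integration in $F_{d,q}$, the space of functions
that vanish if some coordinate equals one, normed by the $L_q$-norm of the mixed
first derivative; see \cite[Section~9.8.1]{NW10}.

\paragraph{Information complexity.}
For $\eps\in(0,1)$, $N_p(\eps,d)$ is the least $N$ such that $\|g-h\|\le\eps$ for
some $g$ of the form \eqref{eq:g}. For $N_p^+(\eps,d)$ we require $a_k\ge0$.
Statements about the optimal base refer to both of the numbers
\[
\underline B_p:=\inf_{0<\eps<1}\liminf_{d\to\infty}N_p(\eps,d)^{1/d},\qquad
\overline B_p:=\sup_{0<\eps<1}\limsup_{d\to\infty}N_p(\eps,d)^{1/d}.
\]

\paragraph{Random points with signed weights.}
Let $\varrho>0$ be a probability density on $[0,1)$, let
$\varrho_d=\varrho^{\otimes d}$, and let $w$ be a real integrable function on
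$[0,1)^d$. We draw $\bst_1,\ldots,\bst_N$ independently from $\varrho_d$ and put
\[
a_k=\frac{w(\bst_k)}{N\varrho_d(\bst_k)},\qquad
\nav_p(N,d,\varrho,w):=\bigl(\E\|g-h\|^p\bigr)^{1/p}.
\]
The rules of \cite{NP} are the case $w=1$. We call $b>0$ \emph{attainable} for
$p$ if there are a density $\varrho$ and constants $C,\gamma>0$ such that, for
all $N,d\in\N$, some $w$ satisfies
\begin{equation}\label{eq:att}
\nav_p(N,d,\varrho,w)\le C\bigl(b^d/N\bigr)^{\gamma}.
\end{equation}
In that case $N_p(\eps,d)\le\lceil(C/\eps)^{1/\gamma}b^d\rceil$ for all $\eps$
and $d$, and hence $\overline B_p\le b$.

\paragraph{The sampling error.}
For $r\ge1$ and complex-valued $w$ define
\[
M_r(w):=\bigl\|\bigl(G(|w|^r\varrho_d^{1-r})\bigr)^{1/r}\bigr\|.
\]
This mixed Lebesgue norm is monotone in $|w|$. Both $M_r(w)$ and $\|Gw\|$ are
multiplicative on tensor products.

\begin{lem}\label{lem:samp}
We have $\nav_p(N,d,\varrho,w)\le\|Gw-h\|+R$, where
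\[
R=\begin{cases}
2N^{1/r-1}M_r(w)&\text{if }p\le r\le2,\\
C_p\bigl(N^{-1/2}M_2(w)+N^{-1/q}M_p(w)\bigr)&\text{if }p>2.
\end{cases}
\]
\end{lem}

\begin{proof}
Fix $\bsx$. The variables
$Y_k=\one_{[\bszero,\bsx)}(\bst_k)w(\bst_k)/\varrho_d(\bst_k)$ are i.i.d., their
average is $g(\bsx)$, their mean is $Gw(\bsx)$, and
$\E|Y_k|^r=G(|w|^r\varrho_d^{1-r})(\bsx)$. Put $Z_k=Y_k-\E Y_k$. For $r\le2$,
symmetrization gives
\[
\E\Bigl|\sum_kZ_k\Bigr|^r\le2^r\,\E\Bigl(\sum_kY_k^2\Bigr)^{r/2}\le2^rN\,\E|Y_1|^r,
\]
and Jensen's inequality passes to the $p$th moment. For $p>2$ we use Rosenthal's
inequality \cite{Ro} for independent centered variables,
$\E|\sum_kZ_k|^p\le c_p\bigl((\sum_k\E Z_k^2)^{p/2}+\sum_k\E|Z_k|^p\bigr)$.
Now integrate over $\bsx$ and apply the triangle inequality.
\end{proof}

\begin{remark}\label{rem:NP}\rm
The optimal density $\varrho^*$ of \cite{NP} solves
$t=(1-\frac{p}{p+1}\varrho^*(t))^{2/p}(1+\frac{2}{p+1}\varrho^*(t))$. The proof
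of \cite[Theorem~2]{NP} shows that for this density $M_2(1)^2=(p+2)/(p+1)$ in
dimension one. By Lemma~\ref{lem:samp}, the bound \eqref{eq:NP} therefore holds
for all $N$, with $C_p=2$, if $p\le2$. For $p\ge5$ the statement in the arXiv
version of \cite{NP} needs a modified density. Indeed,
$\varrho^*(t)\asymp\sqrt{1-t}$ near $t=1$, so
$\int_0^1(1-t)\varrho^*(t)^{1-p}\rd t=\infty$. A single term of \eqref{eq:g} then
has an infinite $p$th moment, and $\nav_p(N,d,\varrho^*,1)=\infty$.
\end{remark}

\section{Signed weights for $p=2$}\label{sec:p2}

\begin{thm}\label{thm:p2}
For $p=2$ the base $1.26$ is attainable, with $C=1$ in \eqref{eq:att}. Moreover,
\[
1.2365\ldots=\tfrac34\sqrt{\re}\ \le\ \underline B_2\ \le\ \overline B_2\ \le\ 1.26 .
\]
\end{thm}

For the upper bound we remove from the constant function those components that
are expensive to sample. Spectral regularization of this kind is familiar in
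kernel quadrature, see Bach \cite{Ba}.

\begin{proof}[Proof of the upper bound]
The decomposition into bias and variance gives
\begin{equation}\label{eq:bv}
\nav_2(N,d,\varrho,w)^2\le\|Gw-h\|^2+N^{-1}M_2(w)^2 .
\end{equation}
For $d=1$ we have $M_2(w)^2=3\int_0^1(1-t)w(t)^2\varrho(t)^{-1}\rd t$. Let $\phi$
be the step function on $[0,1)$ given by
\[
\begin{array}{c|ccccccccc}
\text{left endpoint}&0&0.05&0.1&0.2&0.6&0.7&0.75&0.8&0.85\\ \hline
\text{value}&32&48&70&83&59&38&25&17&10
\end{array}
\]
With $\varrho^*(t)=\frac32\sqrt{1-t}$ put
\[
Z=\int_0^1\phi\varrho^*\rd t=62.631669\ldots,\qquad
Y=\int_0^1\frac{\varrho^*}{\phi}\rd t=0.02297848\ldots,\qquad
\varrho=\frac{\phi\varrho^*}{Z}.
\]
In the basis $1,\phi$, the quadratic forms $\|Gw\|^2$ and $M_2(w)^2$ have the
matrices
\[
H=\begin{pmatrix}1&65.330875\\65.330875&4304.087\end{pmatrix},\qquad
Q=\frac{4Z}{3}\begin{pmatrix}Y&1\\1&Z\end{pmatrix};
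\]
the entries of $H$ are exact. The roots of $\det(Q-\lambda H)=0$ are
$\lambda_1=1.20838\ldots$ and $\lambda_2=70.475\ldots$. Choose a basis $v_1,v_2$
of the span of $1$ and $\phi$ in which the first form is the identity and the
second is ${\rm diag}(\lambda_1,\lambda_2)$. Write $1=c_1v_1+c_2v_2$. From
$c_1^2+c_2^2=1$ and $c_1^2\lambda_1+c_2^2\lambda_2=4ZY/3$ we get
$c_2^2=0.010257\ldots$. Hence
\begin{equation}\label{eq:num}
c_1^2\log\lambda_1+c_2^2\log\lambda_2<0.2311<\log1.26 .
\end{equation}

For $\bsk\in\{1,2\}^d$ let $v_\bsk=\bigotimes_jv_{k_j}$,
$c_\bsk=\prod_jc_{k_j}$ and $\lambda_\bsk=\prod_j\lambda_{k_j}$. We take
$w=\sum_{\lambda_\bsk\le N}c_\bsk v_\bsk$. By \eqref{eq:bv}, for every
$\theta\in(0,1]$,
\[
\nav_2(N,d,\varrho,w)^2\le\sum_\bsk c_\bsk^2\min\{1,\lambda_\bsk/N\}
\le N^{-\theta}\bigl(c_1^2\lambda_1^\theta+c_2^2\lambda_2^\theta\bigr)^d .
\]
By \eqref{eq:num}, the last bracket is at most $1.26^\theta$ for small $\theta>0$.
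\end{proof}

The lower bound uses the comparison of trace and Hilbert--Schmidt norm that
underlies Vyb\'iral's variant of the Schur product theorem \cite{Vy}; see also
\cite{HKNV,Kh}. The new ingredient is a representation of the kernel $\min(u,v)$
by non-negative functions whose square roots represent $\sqrt{\min(u,v)}$.

Let $a=2/3$. On $\Omega=\{*\}\cup(0,1)$ let $\mu$ be the measure with mass one at
the extra point $*$ and density $1/(4s)$ on $(0,1)$. For $u\in(0,1]$ define
\[
k_u(*)=\frac{\min(u,a)}{\sqrt a},\qquad
k_u(s)=\begin{cases}2\min(u,s)/\sqrt s&\text{if $s$ lies between $a$ and $u$,}\\
0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:L1}
For $\sigma\in\{\frac12,1\}$ we have
$\int_\Omega k_u^\sigma k_v^\sigma\rd\mu=\min(u,v)^\sigma$. If $F$ is a real
linear combination of $N$ functions $k_{u_1}\otimes\cdots\otimes k_{u_d}$, then
\[
\|F\|_{L_1(\mu^d)}\le\sqrt N\,\|F\|_{L_2(\mu^d)} .
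\]
\end{lem}

\begin{proof}
Both values of $\sigma$ satisfy $4^{\sigma-1}=\sigma$. Let $u\le v$. If $a\le u$,
the integral is $a^\sigma+\int_a^u\sigma s^{\sigma-1}\rd s=u^\sigma$. If
$v\le a$, it is
$(uv)^\sigma(a^{-\sigma}+\int_v^a\sigma s^{-\sigma-1}\rd s)=u^\sigma$. If
$u\le a\le v$, only the point $*$ contributes, and it contributes $u^\sigma$.

Write $F=\sum_{k=1}^Na_kK_k$, where the $K_k$ are tensor products as in the
statement. By the first part,
$\langle\sqrt{K_k},\sqrt{K_l}\rangle^2=\langle K_k,K_l\rangle$. Hence the
symmetric kernel
\[
\Gamma(\omega,\omega')=\sum_{k=1}^Na_k\sqrt{K_k(\omega)}\sqrt{K_k(\omega')}
\]
has Hilbert--Schmidt norm $\|F\|_{L_2}$. Diagonalizing it on the span of the
$\sqrt{K_k}$ gives $\Gamma=\sum_i\lambda_ie_i\otimes e_i$, with at most $N$
orthonormal functions $e_i$. Expanding each $\sqrt{K_k}$ in the $e_i$ shows that
$F=\sum_i\lambda_ie_i^2$ almost everywhere. Therefore
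$\|F\|_{L_1}\le\sum_i|\lambda_i|\le\sqrt N(\sum_i\lambda_i^2)^{1/2}=\sqrt N\|F\|_{L_2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:p2}]
Let $m=\sqrt3\int_0^1k_u\rd u$. Then
\[
m(*)^2=\tfrac89,\qquad m(s)^2=3s^3\quad(s<a),\qquad
m(s)^2=12s(1-s)^2\quad(s>a).
\]
The measure $m^2\mu$ is a probability measure, since the three parts have masses
$\frac89$, $\frac2{27}$ and $\frac1{27}$. Their contributions to
$S:=-\int m^2\log(m^2)\rd\mu$ are
\[
\tfrac89\log\tfrac98,\qquad \tfrac2{27}\bigl(1+\log\tfrac98\bigr),\qquad
\tfrac{23}{54}+\tfrac1{27}\log\tfrac34+\tfrac{26}{27}\log\tfrac23 .
\]
Thus $S=\frac12+\log\frac34$.

Let $g$ be as in \eqref{eq:g} with $\|g-h\|\le\eps$, and put
$F=3^{d/2}\sum_{l=1}^Na_l\bigotimes_jk_{1-t_{l,j}}$ and $m_d=m^{\otimes d}$. By
Lemma~\ref{lem:L1}, the map $\one_{(t,1]}\mapsto k_{1-t}$ extends to a linear
isometry from $L_2(0,1)$ into $L_2(\mu)$. Hence $\|F-m_d\|_{L_2}\le\eps$.

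Fix $\eta>0$ and let $D=\{m_d^2\le\re^{-d(S-\eta)}\}\subseteq\Omega^d$. By the
law of large numbers, $\int_Dm_d^2\rd\mu^d\to1$ as $d\to\infty$. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:L1} give
\[
1-\eps-o(1)\le\int_DFm_d\rd\mu^d\le\re^{-d(S-\eta)/2}\|F\|_{L_1}
\le2\sqrt N\,\re^{-d(S-\eta)/2}.
\]
Since $\eta$ is arbitrary, $\underline B_2\ge\re^S=\frac34\sqrt\re$.
\end{proof}

\begin{remark}\label{rem:half}\rm
A base below $4/3$ is incompatible with the exponent $1/2$. Suppose that the
normalized error $C\alpha^dN^{-1/2}$, with $\alpha\ge1$, can be achieved for all
$N$ and $d$. Telescoping along $N=2^j$ gives $m_d=\sum_{j\ge0}F_j$, where $F_j$
has at most $2^{j+1}$ terms and $\|F_j\|_{L_2}\le C'\alpha^d2^{-j/2}$. By
Lemma~\ref{lem:L1}, $\|F_j\|_{L_1}\le2C'\alpha^d$. H\"older's inequality yields
$\|m\|_{L_r}^d\le C_r\alpha^d$ for $1<r<2$. Letting $d\to\infty$ and then
$r\to1$, we obtain $\alpha\ge\|m\|_{L_1}=\sqrt{4/3}$.
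\end{remark}

\section{Signed weights for general $p$}\label{sec:gen}

We first describe the barrier for non-negative weights. Let $(T,X)$ have the
density $(p+1)x^{p-1}$ on $\{0\le t<x<1\}$. Then $X$ has the density $(p+1)x^p$,
the conditional law of $T$ given $X$ is uniform on $[0,X)$, and $T$ has the
density
\[
\tau(t)=\frac{p+1}{p}(1-t^p).
\]
In particular, for functions $w$ of one variable,
\begin{equation}\label{eq:cond}
\|Gw\|^p=\E\bigl|\E[w(T)\mid X]\bigr|^p .
\end{equation}
Put $\beta_1=\re/2$ and, for $p>1$,
\[
\psi(t)=\frac1{p-1}\log\frac{(p+1)(1-t)}{\tau(t)^p},\qquad
\beta_p=\exp\bigl(\E\psi(T)\bigr).
\]
For example, $\beta_2=\re^{11/4}/12=1.3035\ldots$. Since $\tau\le1+1/p$, we have
$-2\le\E\log(1-T)\le0$ and $0\le p\,\E\log\tau(T)\le1$. Hence
$\log\beta_p\sim(\log p)/p$ as $p\to\infty$.

\begin{prop}\label{prop:pos}
For all $p\in[1,\infty)$ and $\eps\in(0,1)$ we have
$\liminf_{d\to\infty}N_p^+(\eps,d)^{1/d}\ge\beta_p$.
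\end{prop}

This auxiliary statement is a form of the converse theorem for channel
resolvability, applied to the channel from $T$ to $X$. The rate $\log\beta_p$
appears in Han and Verd\'u \cite{HV} for $p=1$ and, for finite alphabets, in Yu
and Tan \cite{YT} and Yu \cite{Yu} for $p>1$. A proof for our setting is included
below. Together with Remark~\ref{rem:NP}, the proposition shows that
$\beta_p\le(p+2)/(p+1)$ for $1\le p\le2$.

Our main result is that signed weights always break this barrier.

\begin{thm}\label{thm:main}
For every $p\in[1,\infty)$ there are $b_p<\beta_p$ and $C_p,\gamma_p>0$ such
that, for all $N,d\in\N$, some real function $w$ satisfies
\[
\nav_p(N,d,\tau,w)\le C_p\bigl(b_p^d/N\bigr)^{\gamma_p}.
\]
Consequently, for every $\eps\in(0,1)$,
\[
\liminf_{d\to\infty}\Bigl(\frac{N_p^+(\eps,d)}{N_p(\eps,d)}\Bigr)^{1/d}
\ge\frac{\beta_p}{b_p}>1 .
\]
If $1\le p\le2$, then $b_p<(p+2)/(p+1)$.
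\end{thm}

For large $p$ we can determine the gain asymptotically, and random points with
signed weights achieve it.

\begin{thm}\label{thm:large}
For all sufficiently large $p$ the base $(5\re^3\log p)^{1/(p-1)}$ is attainable.
Moreover,
\[
\log\underline B_p\ \sim\ \log\overline B_p\ \sim\ \frac{\log\log p}{p}
\qquad\text{as }p\to\infty .
\]
\end{thm}

\paragraph{Construction of the weights.}
In place of an orthogonal expansion we use a contour integral of product
functions. The idea is taken from complex interpolation \cite{Ca}: one side of a
strip controls the bias and the other controls the sampling error. The
conditions to be checked are all one-dimensional.

\begin{lem}\label{lem:cont}
Fix a density $\varrho$, $b>0$ and $\theta\in(0,\frac12]$. If $p\le2$, let
$r\in[p,2]$ with $r>1$; if $p>2$, let $r=p$. Let $f_z(t)$ be measurable in
$t\in[0,1)$ and holomorphic in $z$ near the strip $-\theta\le\RE z\le1$. Suppose
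that on the strip $|f_z|$ is bounded by one finite integrable function, that
$f_0=1$ and $f_{\bar z}=\overline{f_z}$, and that
\begin{enumerate}
\item[\rm(i)] $\|Gf_z\|\le1$ for $\RE z=-\theta$;
\item[\rm(ii)] $M_r(f_z)\le b^{1-1/r}$ for $\RE z=1$;
\item[\rm(iii)] if $p>2$, then $M_2(f_z)\le b^{1/2}$ for $\RE z=q/2$.
\end{enumerate}
Then $b$ is attainable with the density $\varrho$ and $\gamma=\theta(1-1/r)/2$.
\end{lem}

\begin{proof}
If $N\le b^d$, take $w=0$. Otherwise let $L=(N/b^d)^{(1-1/r)/2}>1$ and
\[
w(\bst)=\frac1{2\pi\ri}\int_{\RE z=1}L^z\prod_{j=1}^df_z(t_j)\,\frac{{\rm d}z}{z(1+z)} .
\]
This function is real and integrable. For fixed $\bst$ the integrand is
$O(|z|^{-2})$ at infinity, and its only pole in the strip is $z=0$, with residue
one. So the same integral over $\RE z=-\theta$ equals $w(\bst)-1$. Minkowski's
inequality, multiplicativity, (i) and (ii) give
\[
\|Gw-h\|\le CL^{-\theta},\qquad
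N^{1/r-1}M_r(w)\le CL\,(b^d/N)^{1-1/r}=CL^{-1},
\]
where $C$ depends only on $\theta$. If $p>2$, we also move the line of
integration to $\RE z=q/2$ and obtain from (iii) that
\[
N^{-1/2}M_2(w)\le CL^{q/2}(b^d/N)^{1/2}=CL^{-q/2}.
\]
All three bounds are at most $CL^{-\theta}$, and Lemma~\ref{lem:samp} completes
the proof.
\end{proof}

The last two assertions of Theorem~\ref{thm:main} follow from the first one,
Proposition~\ref{prop:pos} and Remark~\ref{rem:NP}. We prove the first assertion
separately for $p>1$ and $p=1$, in both cases with $\varrho=\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p>1$]
Let $r=p$ and $\xi=(\log\beta_p-\psi)/q$. Then $\E\xi(T)=0$. The function $\xi$
is real-analytic on $(0,1)$, and $\xi(t)-q^{-1}\log(1-t)$ is bounded. In
particular,
\begin{equation}\label{eq:expmom}
\sup_x\E\bigl[\re^{|\xi(T)|/2}\mid X=x\bigr]<\infty .
\end{equation}
By the definition of $\psi$,
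\begin{equation}\label{eq:Mp}
M_p(\re^\xi)^p=(p+1)\int_0^1(1-t)\re^{p\xi(t)}\tau(t)^{1-p}\rd t=\beta_p^{p-1}.
\end{equation}
If $p>2$, then $\frac12=(1-\frac q2)+\frac q2\cdot\frac1p$. H\"older's inequality,
first in $t$ and then in $x$, gives
\begin{equation}\label{eq:M2}
M_2(\re^{q\xi/2})\le M_1(1)^{1-q/2}M_p(\re^\xi)^{q/2}=\beta_p^{1/2}.
\end{equation}

The gain comes from cancellation in $G\re^{z\xi}$. We claim that there are
$c,C,\theta_0>0$ with
\begin{equation}\label{eq:canc}
\log\|G\re^{z\xi}\|\le C\theta^2-c\min(s^2,1)
\qquad\text{for }z=-\theta+\ri s,\quad 0\le\theta\le\theta_0,\quad s\in\R .
\end{equation}
Let $m_x(z)=\E[\re^{z\xi(T)}\mid X=x]$. Let $\bar\xi(x)$ and $v(x)>0$ be the
conditional mean and variance of $\xi(T)$. By \eqref{eq:expmom} they are bounded,
and $\log m_x(z)=z\bar\xi(x)+\frac12z^2v(x)+O(|z|^3)$ near $z=0$, uniformly in
$x$. Since $\E\bar\xi(X)=0$, we get from \eqref{eq:cond} that
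\[
\|G\re^{z\xi}\|^p=\E|m_X(z)|^p=1-\tfrac p2s^2\,\E v(X)+O(\theta^2+|z|^3).
\]
This proves \eqref{eq:canc} for $|s|\le s_0$, with some $s_0>0$.

Since $\xi$ is analytic and not constant, the conditional law of $\xi(T)$ is
absolutely continuous. So $|m_x(\ri s)|<1$ for $s\ne0$, and $m_x(\ri s)\to0$ as
$|s|\to\infty$. By dominated convergence, $\|G\re^{\ri s\xi}\|$ is continuous in
$s$ and tends to zero at infinity. Hence
$\sup_{|s|\ge s_0}\|G\re^{\ri s\xi}\|<1$. Finally,
\[
\|G\re^{z\xi}-G\re^{\ri s\xi}\|\le\bigl\|G|\re^{-\theta\xi}-1|\bigr\|\to0
\qquad\text{as }\theta\to0 .
\]
After decreasing $c$ and $\theta_0$, this gives \eqref{eq:canc} for $|s|\ge s_0$.

Now put $\delta=c/4$ and
\[
f_z(t)=\exp\Bigl(z\xi(t)+\frac{\delta z}{36}-\frac{\delta z^2}{(1+z)^2}\Bigr),
\qquad b_p=\beta_p\re^{-q\delta/36}.
\]
For $-\frac12\le\RE z\le1$ we have $|z/(1+z)|^2\le\min(4|z|^2,1)$. As $\xi$ is
bounded above, a multiple of $\re^{|\xi|/2}$ dominates $|f_z|$ there. For
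$\RE z=-\theta$, \eqref{eq:canc} gives
\[
\log\|Gf_z\|\le(C+c)\theta^2-\delta\theta/36 .
\]
Thus (i) holds for small $\theta>0$.

If $\frac12\le\RE z\le1$, write $1/(1+z)=y_1+\ri y_2$. Then
$y_1^2+y_2^2\le\frac49$, and so
\[
\RE\frac{z^2}{(1+z)^2}=(1-y_1)^2-y_2^2\ge(1-y_1)^2+y_1^2-\frac49\ge\frac1{18}.
\]
Therefore $|f_z|\le\re^{-\delta/36}\re^{\xi\RE z}$. Condition (ii) follows from
\eqref{eq:Mp}. Condition (iii) follows from \eqref{eq:M2}, because $q<2$ for
$p>2$. Lemma~\ref{lem:cont} applies.
\end{proof}

For $p=1$ this argument degenerates. We use a moment $r$ slightly larger than
one, and must show that cancellation gains more than the higher moment costs.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p=1$]
Here $\tau(t)=2(1-t)$. Put $J=-\log(X\tau(T))$ and
\[
\xi(t)=\tfrac65(20t^2-13t+1),\qquad
\bar\xi(x)=\E[\xi(T)\mid X=x]=\tfrac65\bigl(\tfrac{20}3x^2-\tfrac{13}2x+1\bigr).
\]
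The variables $X$ and $1-T$ have the same law. We have $\E X^k=2/(k+2)$,
$\E[X^k\log X]=-2/(k+2)^2$, $\Var(\log X)=1/4$ and
$\E[\log X\log(1-T)]=\pi^2/6-3/2$. It follows that $\E\xi(T)=0$,
$\E J=\log\beta_1$, $\Var J=\pi^2/3-3$, and
\[
u:=\E\bar\xi(X)^2=\tfrac{59}{150},\qquad
v:=\E\xi(T)^2=\tfrac{66}{25},\qquad
m:=\E[\xi(T)J]=\tfrac7{15}.
\]
For small $\theta,\delta>0$ let $r=1+\delta$,
$\lambda=(\re^{2\theta}-1)/(2\theta)$, $\varphi=1-\re^{-z}$, and
\[
\nu_z(t)=1-\delta\varphi\,\xi(t),\qquad
f_z(t)=\nu_z(t)\exp\bigl(\delta^2u(\lambda z-\varphi)\bigr).
\]
This family is bounded on the strip. By \eqref{eq:cond} and the Cauchy--Schwarz
inequality,
\[
\|G\nu_z\|=\E|1-\delta\varphi\,\bar\xi(X)|\le(1+\delta^2u|\varphi|^2)^{1/2}
\le\exp\bigl(\tfrac12\delta^2u|\varphi|^2\bigr).
\]
On $\RE z=-\theta$ we have
$\frac12|\varphi|^2-\RE\varphi=\frac12(|1-\varphi|^2-1)=\lambda\theta$. This
proves (i).

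Let $\RE z=1$ and write $\varphi=\varphi_1+\ri\varphi_2$. By definition,
\[
M_r(\nu_z)=\E\,W^{1/r},\qquad W=\E\bigl[|\nu_z(T)|^r\re^{\delta J}\mid X\bigr].
\]
We expand in $\delta$ and abbreviate $\xi=\xi(T)$. This gives
$W=1+\delta W_1+\delta^2W_2+\ldots$ with
\[
W_1=\E[J-\varphi_1\xi\mid X],\qquad
W_2=\E\bigl[\tfrac12J^2-\varphi_1\xi J+\tfrac12\varphi_2^2\xi^2-\varphi_1\xi\mid X\bigr],
\]
and $W^{1/r}=1+\delta W_1+\delta^2(W_2-W_1)+\ldots$. The last remainder is
$O(\delta^3X^{-1/2})$, uniformly in $z$. To see this, write
$W=X^{-\delta}\,\E[|\nu_z(T)|^r\tau(T)^{-\delta}\mid X]$. The second factor is
close to one and has bounded derivatives in $\delta$ up to order three, since
$\xi$, $\varphi$ and $\E[\tau(T)^{-1/2}\mid X]$ are bounded. Taking expectations
and logarithms, and using $1-1/r=\delta-\delta^2+O(\delta^3)$, we obtain
\[
\log M_r(\nu_z)=\Bigl(1-\frac1r\Bigr)\log\beta_1
+\delta^2\Bigl(\frac{\Var J}2-m\varphi_1+\frac v2\varphi_2^2\Bigr)+O(\delta^3).
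\]
With $y=\RE\re^{-z}$ we have $\varphi_1=1-y$ and $\varphi_2^2=\re^{-2}-y^2$. In
the corresponding formula for $\log M_r(f_z)$ the last bracket therefore becomes
\[
\frac{\Var J}2-m+\frac v{2\re^2}+(m+u)y-\frac v2y^2+u(\lambda-1).
\]
Since $(m+u)y-vy^2/2\le(m+u)^2/(2v)$, this is at most
\[
\frac{\pi^2}6-\frac32-\frac7{15}+\frac{33}{25\re^2}+\frac{1849}{13200}+u(\lambda-1)
<-0.003+u(\lambda-1).
\]
Choose first $\theta$ so small that $u(\lambda-1)<0.001$, and then $\delta$ so
small that the remainder is below $0.001\,\delta^2$. Then (ii) holds with some
$b_1<\beta_1$, and Lemma~\ref{lem:cont} applies.
\end{proof}

\paragraph{Large $p$.}
We now prove Theorem~\ref{thm:large}. For the upper bound we move the mass of the
Lebesgue measure to a distance of order $(\log p)/p$ from the endpoint~$1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:large}]
Let $p$ be large and $\ell=2(\log p)/p$. Let $\nu$ be the probability density with
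values $0$, $(1-\ell)/\ell$ and $1$ on $[0,1-2\ell)$, $[1-2\ell,1-\ell)$ and
$[1-\ell,1)$, respectively. Then $0\le G\nu(x)\le x$, and $G\nu(x)=x$ for
$x\ge1-\ell$. Put
\[
\varrho=\frac{(p+1)\nu+1}{p+2},\qquad f_z=\re^{z/p}\bigl(\nu+p^{-2z}(1-\nu)\bigr).
\]
Let $\RE z=-\theta$. Then $|Gf_z(x)|=\re^{-\theta/p}x$ for $x\ge1-\ell$, and
$|Gf_z(x)|\le\re^{-\theta/p}p^{2\theta}x$ otherwise. As
$(1-\ell)^{p+1}\le p^{-2}$,
\[
\|Gf_z\|^p\le\re^{-\theta}\bigl(1+(p^{2\theta p}-1)p^{-2}\bigr).
\]
At $\theta=0$ the right-hand side equals one and has the derivative $\ell-1<0$.
So (i) holds for small $\theta>0$.

For $\frac12\le\RE z\le1$ we have
$|f_z|\le\re^{1/p}(1+2/p)\varrho\le\re^{3/p}\varrho$. Since $G\varrho(x)\le x$,
\begin{align*}
M_2(\varrho)^p&\le(p+1)\int_0^1x^{p/2}\rd x\le2,\\
M_p(\varrho)^p&=(p+1)\int_0^1G\varrho(x)\rd x\le2\ell(p+1)+\tfrac12\le5\log p .
\end{align*}
For large $p$, conditions (ii) and (iii) follow with
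$b=(5\re^3\log p)^{1/(p-1)}$. In particular,
$\log\overline B_p\le(1+o(1))(\log\log p)/p$.
\end{proof}

For the lower bound we use the functional
\[
\Lambda_d(g)=(p+1)^d\int_{[0,1]^d}g(\bsx)h(\bsx)^{p-1}\rd\bsx .
\]
It satisfies $\Lambda_d(h)=1$ and $|\Lambda_d(g)|\le\|g\|$. The next lemma is
proved by an induction over the coordinates that carries along a power of the
number of terms. This device is known from inequalities on discrete cubes, see
for instance \cite{KT}.

\begin{lem}\label{lem:ind}
Let $\eta\in(0,1]$ and let $p$ be sufficiently large in terms of $\eta$. Put
$y=\frac\eta8\log p$ and $\kappa=y^{-1/p}+4/p$. Then every $g$ of the form
\eqref{eq:g}, with real weights, satisfies
\[
|\Lambda_d(g)|\le N^{1+\eta}\kappa^d\,\|g\| .
\]
\end{lem}

\begin{proof}
Put $\delta=p^{-1/(1+\eta)}\ge p^{-1+\eta/2}$. We take $p\ge2$ so large that
$1\le y\le(p+1)/2$ and $\log y\le\frac12p^{\eta/4}$. Then
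\begin{equation}\label{eq:y}
y^{-1/p}\ge1-\tfrac12p^{-1+\eta/4}\ge1-\delta .
\end{equation}
We use induction on $d$, for all $N\ge0$ at once. For $d=0$ the function $g$ is a
number and the claim is trivial. Let $d,N\ge1$ and, without loss of generality,
$\|g\|=1$. For the sections $g_x=g(x,\cdot)$ put
\[
A(x)=\frac{|\Lambda_{d-1}(g_x)|}{N^{1+\eta}\kappa^{d-1}},\qquad B(x)=\|g_x\| .
\]
Then $\|B\|=1$, and $A\le B$ by the induction hypothesis. It suffices to show
that $\Lambda_1(A)\le\kappa$. For $\chi\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:hol}
\Lambda_1(\chi B)\le\bigl(\E\chi(X)^q\bigr)^{1/q}.
\end{equation}

The function $n(x)=\#\{k:t_{k,1}\ge x\}$ is non-increasing. Choose $c\in[0,1]$
such that $n(x)>\delta N$ for $x<c$ and $n(x)\le\delta N$ for $x>c$. If $x<c$,
then $g_x$ has at most $(1-\delta)N$ terms. If $x,x'>c$, then $g_x-g_{x'}$ has at
most $\delta N$ terms. Since $\delta^{1+\eta}=1/p$, the induction hypothesis gives
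\begin{align}
A(x)&\le(1-\delta)B(x)&&\text{for }x<c,\label{eq:A1}\\
A(x)&\le B(x')+\bigl(B(x)+B(x')\bigr)/p&&\text{for }x,x'>c.\label{eq:A2}
\end{align}

Suppose first that $(p+1)(1-c)<y$. Then $c^{p+1}\ge\re^{-2y}=p^{-\eta/4}$. We apply
\eqref{eq:hol} with $\chi=1-\delta\one_{[0,c)}$. By \eqref{eq:A1}, \eqref{eq:y}
and $q\le2$,
\[
\Lambda_1(A)\le(1-\delta c^{p+1})^{1/q}\le1-\tfrac12p^{-1+\eta/4}\le\kappa .
\]

Suppose now that $(p+1)(1-c)\ge y$. Since $\|B\|=1$, there is an $x'>c$ with
$B(x')\le y^{-1/p}$. By \eqref{eq:A2},
\[
\Lambda_1(A\one_{(c,1]})\le(1+1/p)^2\,y^{-1/p}(1-c^p)+1/p .
\]
By \eqref{eq:A1}, \eqref{eq:hol}, \eqref{eq:y} and the weighted inequality of
arithmetic and geometric means,
\[
\Lambda_1(A\one_{[0,c)})\le(1-\delta)(c^p)^{1-1/p^2}\le y^{-1/p}c^p+1/p^2 .
\]
The sum of the two bounds is at most $y^{-1/p}+3/p+2/p^2\le\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:large}]
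If $\|g-h\|\le\eps$, then Lemma~\ref{lem:ind} gives
$1-\eps\le\Lambda_d(g)\le2N^{1+\eta}\kappa^d$. Hence, for fixed $\eta$ and
$p\to\infty$,
\[
\log\underline B_p\ge\frac{\log(1/\kappa)}{1+\eta}
=\frac{1+o(1)}{1+\eta}\cdot\frac{\log\log p}{p}.
\]
Since $\eta>0$ is arbitrary, the proof is complete.
\end{proof}

\paragraph{Non-negative weights.}
It remains to prove the comparison result.

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $(\bsT,\bsX)$ consist of $d$ independent copies of $(T,X)$. Let $P$ be the law
of $\bsX$, and let $P_\bst$ be its conditional law given $\bsT=\bst$. Suppose that
$a_k\ge0$ and $\|g-h\|\le\eps$, and put $\pi_k=a_k\prod_j\tau(t_{k,j})$. For every
measurable set $D$,
\begin{equation}\label{eq:mix}
\Bigl|\sum_k\pi_kP_{\bst_k}(D)-P(D)\Bigr|
=\Bigl|\int_D\Bigl(\frac gh-1\Bigr)\rd P\Bigr|\le\|g-h\|\le\eps .
\end{equation}
In particular $\sum_k\pi_k\le2$. Fix $\eta>0$. Below, $o(1)$ refers to
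$d\to\infty$ and is uniform in the rule.

\emph{The case $p>1$.} The function $\psi$ is continuous on $[0,1)$, integrable,
and tends to $+\infty$ at $1$. So there is a $\psi_0\in C^1[0,1]$, constant near
$0$, with $\psi_0\le\psi$ and $\E\psi_0(T)\ge\log\beta_p-\eta$. The function
$\chi(x)=-(\tau\psi_0)'(x)/((p+1)x^{p-1})$ is bounded and satisfies
$\E[\chi(X)\mid T=t]=\psi_0(t)$. Let
\begin{align*}
D&=\Bigl\{\bsx:\sum\nolimits_j\chi(x_j)\ge d(\log\beta_p-2\eta)\Bigr\},\\
K&=\Bigl\{k:\sum\nolimits_j\psi(t_{k,j})\ge d(\log\beta_p-3\eta)\Bigr\}.
\end{align*}
By Chebyshev's inequality, $P(D)=1-o(1)$, and $P_{\bst_k}(D)=o(1)$ for
$k\notin K$. So \eqref{eq:mix} gives $\sum_{k\in K}\pi_k\ge1-\eps-o(1)$. All terms
of $g$ are non-negative, and therefore
\begin{align*}
2^p\ge\|g\|^p&\ge\sum_{k\in K}a_k^p\prod_j\bigl((p+1)(1-t_{k,j})\bigr)
=\sum_{k\in K}\pi_k^p\,\re^{(p-1)\sum_j\psi(t_{k,j})}\\
&\ge N^{1-p}\Bigl(\sum_{k\in K}\pi_k\Bigr)^p(\beta_p\re^{-3\eta})^{(p-1)d}.
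\end{align*}
The claim follows as $\eta\to0$.

\emph{The case $p=1$.} We have $\E\log X=-\frac12$ and $\E\log(1-X)=-\frac32$.
Given $T=t$, the variable $\log(1-X)$ has mean $\log(1-t)-1$ and variance one. Let
\begin{align*}
D&=\Bigl\{\bsx:\sum\nolimits_j\log x_j\le-d(\tfrac12-\eta),\
\sum\nolimits_j\log(1-x_j)\le-d(\tfrac32-\eta)\Bigr\},\\
K&=\Bigl\{k:\sum\nolimits_j\log(1-t_{k,j})\le-d(\tfrac12-2\eta)\Bigr\}.
\end{align*}
Again $P(D)=1-o(1)$, and $P_{\bst_k}(D)=o(1)$ for $k\notin K$. Let
$R_k=\prod_j(t_{k,j},1]$, so that $P_{\bst_k}(R_k)=1$. By \eqref{eq:mix}, the set
$D\setminus\bigcup_{k\in K}R_k$ has $P$-measure at most $\eps+o(1)$. On $D$ the
density of $P$ is at most $2^d\re^{-d(1/2-\eta)}$, and for $k\in K$ the volume of
$R_k$ is at most $\re^{-d(1/2-2\eta)}$. Hence
$1-\eps-o(1)\le N(2\re^{-1+3\eta})^d$, and the claim follows.
\end{proof}

\section{Stability, and open problems}

A rule with normalized error $\eps$ has, as a functional on $F_{d,q}$, a norm of
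at most $1+\eps$ times the norm of the integral. This does not depend on the
signs of the weights, so accurate rules of our type are stable in the sense
proposed in \cite{NP}. They do rely on cancellation, and we make no claim about
their behavior for noisy function values.

\paragraph{Open problems.}
\begin{enumerate}
\item Is $\underline B_p=\overline B_p$? What is the value for $p=2$?
\item Is $\overline B_p$ the infimum of the attainable bases, or are structured
point sets exponentially better than the random rules studied here?
\item How far is $\overline B_1$ below $\re/2$?
\item For which $p$ is $\overline B_p<(p+2)/(p+1)$? We have shown that this holds
for $1\le p\le2$ and fails for all large $p$.
\end{enumerate}

\end{document}
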